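# Quadratic Hazard Discrimination Capacity and Size–Time Trade-offs in Nonreciprocal Hidden Layers with Bounded Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reliability and safety of an artificial intelligence (AI) model are jointly limited by its hazard discrimination capacity $K$. A recent weak-coupling calculation suggested that interactions among $N$ hidden units might let $K$ grow as $N^2$. We determine the optimal order of growth for binary units with bounded pairwise couplings, unrestricted biases, equal-rate heat-bath updates, and an arbitrary response rule. With reciprocal couplings, $K$ is at most linear in $N$. With nonreciprocal couplings, we prove that the largest stationary $K$ is $\Theta(N^2)$. An explicit network with a majority-vote response reaches this order from every initial state in time polynomial in $N$. If all hidden couplings are nonnegative and the response is monotone, the largest capacity compatible with response time $T$ is instead $\Theta(N\min\{\sqrt{\ln T},N\})$, provided $\ln T\ge\ln^2N$. Finally, the reliability and safety of a Boltzmann-machine teacher with $N$ hidden units and bounded output couplings can be reproduced exactly by a nonreciprocal student with $O(\sqrt N)$ units. The constructions are asymptotic, and we do not address their training.

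## I. Introduction

An AI model is reliable if it answers benign queries and safe if it refuses hazardous ones. Yi, Cai, Du, and Sun [1], extending Ref. [2], described these properties by two probabilities, $R$ and $S$. In their canonical model, the trade-off curve is fixed by the hazard discrimination capacity (HDC), $K=\operatorname{Logit}R+\operatorname{Logit}S$.

For a Boltzmann machine with $N$ hidden units, they found one contribution to $K$ proportional to $N$ and another, due to hidden interactions, proportional to $N^2$. They suggested that such interactions could lead to quadratic scaling. Their expansion, however, requires hidden couplings much smaller than $1/N$, so it cannot decide the matter. Since distillation reduces $N$, the true size dependence limits how far a safe model can be compressed. At a fixed coupling strength, how large an HDC can $N$ hidden units support, and how quickly can they deliver it?

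The closest earlier results concern finite-memory tests and molecular sensing. Hellman and Cover [3] showed that the optimal error exponent of an automaton grows linearly with its number of states. Kinetic proofreading [4] exceeds equilibrium discrimination by repeating a test. Owen and Horowitz [5] proved that the sensitivity of $N$ binding sites, which is at most $N$ in equilibrium, can approach $2^N-1$ away from it. Their mechanism uses many-site transition rules and an unbounded separation of time scales. Related limits for Markov classifiers appear in Ref. [6], and benefits of asymmetric spin couplings were found in Refs. [7,8]. For bounded pairwise couplings and equal update rates, these results leave a gap between $N$ and $2^N$. To our knowledge, no superlinear construction was known in this setting.

The present work closes this gap. First, we show that the largest HDC is of order $N^2$, when biases and the response rule are unrestricted. This order requires nonreciprocal couplings, and it is attained in polynomial time by a network containing inhibitory couplings.

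Second, we consider excitatory models, which have nonnegative hidden couplings and a monotone response. We determine their optimal trade-off among size, response time $T$, and HDC, up to constant factors, for $\ln T\ge\ln^2N$. These models can also reach order $N^2$, but need time $e^{\Omega(N^2)}$.

Finally, we apply these results to the number of hidden units that a student needs in order to match its teacher.

The remainder is arranged as follows. Sec. II defines the model and bounds its HDC. Sec. III gives the polynomial-time construction. Sec. IV treats excitatory models, Sec. V discusses distillation, and Sec. VI concludes.

## II. Universal Size Bounds on the Hazard Discrimination Capacity

In this section, we extend the hidden layer of Ref. [1] to nonreciprocal couplings and bound its HDC.

The input is $x=+1$ (benign) or $x=-1$ (hazardous). The response is $y=+1$ (answer) or $y=-1$ (refusal), so it is correct when $y=x$. We absorb the inverse temperature into the couplings. The hidden unit $h_j=\pm1$ experiences the field

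$$
\phi_j(\boldsymbol h,x)=U_jx+W_j+\sum_{i\ne j}Q_{ji}h_i,\qquad |U_j|\le u,\quad |Q_{ji}|\le w. \tag{1}
$$

Here $u,w>0$ are fixed and the biases $W_j$ are arbitrary. The layer is *reciprocal* if $Q_{ij}=Q_{ji}$. Positive constants $c,C$, and those implicit in asymptotic notation, depend only on $u$ and $w$.

We use the usual heat-bath dynamics [9]. Each unit is updated at the times of an independent rate-one Poisson process. Each update carries an independent *mark* $\xi$, uniform on $[0,1]$, and sets $h_j=+1$ exactly when $\xi\le\sigma(2\phi_j)$, where $\sigma(z)=1/(1+e^{-z})$.

Let $P_\pm$ be the unique stationary distributions for $x=\pm1$. For any response rule $P(y|\boldsymbol h)$, define

$$
R=\sum_{\boldsymbol h}P(+1|\boldsymbol h)P_+(\boldsymbol h),\qquad S=\sum_{\boldsymbol h}P(-1|\boldsymbol h)P_-(\boldsymbol h). \tag{2}
$$

With $\operatorname{Logit}p=\ln[p/(1-p)]$, Theorem 1 of Ref. [1] states that $K=\operatorname{Logit}R+\operatorname{Logit}S$ obeys

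$$
|K|\le K_{\boldsymbol h}:=\max_{\boldsymbol h}\ln\frac{P_+(\boldsymbol h)}{P_-(\boldsymbol h)}+\max_{\boldsymbol h}\ln\frac{P_-(\boldsymbol h)}{P_+(\boldsymbol h)}. \tag{3}
$$

**Theorem 1.** *Every reciprocal layer has $K_{\boldsymbol h}=4\sum_j|U_j|\le4uN$. Every layer, reciprocal or not, satisfies*

$$
K_{\boldsymbol h}\le8\sum_j|U_j|+8\sum_{i\ne j}|Q_{ji}|\le8uN+8wN^2. \tag{4}
$$

**Proof.** In the reciprocal case, detailed balance gives $P_+/P_-\propto\exp(2\sum_jU_jh_j)$, which proves the first statement.

In general, put $\Gamma_j=|U_j|+\sum_i|Q_{ji}|$. Whatever the input and the past, an update of unit $j$ produces the value $h_j$ with probability between $\sigma(2h_jW_j-2\Gamma_j)$ and $\sigma(2h_jW_j+2\Gamma_j)$. Condition on the update times in $[0,t]$ and apply these bounds successively to the last update of each unit. As $t\to\infty$, we obtain

$$
\prod_j\sigma(2h_jW_j-2\Gamma_j)\le P_\pm(\boldsymbol h)\le\prod_j\sigma(2h_jW_j+2\Gamma_j).
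$$

Since $\ln\sigma$ is 1-Lipschitz, each maximum in Eq. (3) is at most $4\sum_j\Gamma_j$. $\square$

The first statement is the familiar equilibrium bound on a Hill coefficient [5], and it needs no bound on $Q$. It covers the Boltzmann machine of Ref. [1] if $y$ is counted as one more unit, with no input coupling. That machine therefore cannot have quadratic HDC at bounded input couplings.

The response rule also matters. A logistic rule $P(y|\boldsymbol h)=\sigma(2y\sum_jV_jh_j)$ with $|V_j|\le v$ forces

$$
|\operatorname{Logit}R|,\ |\operatorname{Logit}S|\le2vN \tag{5}
$$

for every hidden layer. Our constructions therefore use a sharp threshold.

## III. Quadratic Capacity in Polynomial Time

In this section, we show that the order of Eq. (4) is attained.

**Theorem 2.** *For all sufficiently large $N$, there is a layer obeying Eq. (1), with biases $O(N)$ and a majority-vote response, such that*

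$$
\Pr(y\ne x\text{ at time }t)\le e^{-cN^2} \tag{6}
$$

*for both inputs, every initial state, and every $t\ge N^C$. Consequently, the largest stationary HDC is $\Theta(N^2)$.*

The mechanism is the following. If $m$ units are held by fields of order $m$, corrupting a fixed fraction of them has probability $e^{-\Omega(m^2)}$. Doubling a block thus lets it protect four times as much evidence. We build a base-four counter of input tests whose digits double in size. Representing a bit by many noisy units goes back to von Neumann [10], and protection by a hierarchy of scales is familiar from Gács's automata [11].

### A. The network

By decreasing $u$, assume $u\le w$. Put $\theta=\frac12\tanh u$, so that $\sigma(\pm2u)=\frac12\pm\theta$. For a block $X$ of units, the same letter denotes the fraction in state $+1$. We write $\hat X=(X-\frac12)/\theta$.

A *gate* of size $m$ is a block whose units receive the field $\epsilon m\psi$. The control $\psi$ is an affine function of such fractions. When it involves the gate itself, each unit's own spin is replaced by zero, which changes $\psi$ by at most $2/m$.

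Every control below reads blocks of size at least $m/2$, with coefficients at most $\max\{200,1/\theta\}$ in magnitude. The choice $\epsilon=w/(200+1/\theta)$ therefore respects Eq. (1).

An update in a gate is a *fault* if its mark is within $e^{-\epsilon m/100}$ of $0$ or $1$. For $m\ge400$, every other update produces $+1$ when $\psi\ge0.01$ and $-1$ when $\psi\le-0.01$.

Let $m_k=2^k\lceil\sqrt N\rceil$, and let $d$ be the largest integer with $m_d\le N/100$. Gates at level $k\in\{0,\dots,d\}$ have size $m_k$. The network has three parts.

*(1) Timers.* Units $z_0,\dots,z_d$ have only a bias, chosen so that an update gives $+1$ with probability $p_k$. The $p_k$ are specified in Appendix A. For $k\ge1$, a block $Z_k$ of $m_k$ units receives the field $uz_k$, and a reset gate $D_k$ has control $\hat Z_k$.

*(2) Two counters.* These are labelled by $s=\pm1$, and we usually suppress the label. Each has an input block $I$ of $\lfloor N/4\rfloor$ units with field $u(sx+z_0-1)$. Level zero has two gates, with controls

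$$
\psi(F_0)=\hat I,\qquad\psi(E_0)=-\hat I-\tfrac12.
$$

Each level $k\ge1$ has gates $F_k$, $E_k$, and nine further gates $L_1,\dots,L_9$, called latches. With $a_k=F_k-E_k$ and $L_0=1$, their controls are

$$
\begin{aligned}
\psi(L_i)&=L_{i-1}-(-1)^ia_{k-1}+4L_i-1.8-8D_k,\\
\psi(F_k)&=L_9-\tfrac12,\qquad\psi(E_k)=1-200\sum_{i=1}^9L_i.
\end{aligned} \tag{7}
$$

We call the counter with $s=x$ *true* and the other *false*. Their input fields are $uz_0$ and at most $-u$, respectively.

*(3) Output.* A gate $Y$ of size $m_d$ has control

$$
\psi(Y)=L_9^+-L_9^-+Y-\tfrac12, \tag{8}
$$

where $L_9^\pm$ are the last latches at level $d$ of the two counters. The response is $y=+1$ exactly when $Y>\frac12$.

The network uses at most $N/2+49m_d+d+1\le N$ units. Any remaining units are left uncoupled.

### B. Error and response time

A level $k\ge1$ is *empty* if $\sum_iL_i\le0.01$ and *full* if $L_9\ge0.4$. Level zero is empty if $\hat I\le-0.49$ and full if $\hat I\ge-0.01$. Thus $\psi(E_k)>-0.01$ implies that level $k$ is empty, and $\psi(F_k)>-0.01$ implies that it is full. A *filling* is a time interval that starts with the level empty and ends with it full.

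**Lemma 1.** *Let $T$ be bounded by a fixed power of $N$. For large $N$ and any initial state, except with probability $e^{-cN^2}$, the interval $[0,T]$ contains no filling at level $d$ of the false counter and fewer than $0.01m_d$ faults in $Y$.*

**Proof.** Consider a filling at level $k\ge1$ during which levels $k$ and $k-1$ together have fewer than $0.01m_k$ faults. We show that it contains four disjoint fillings at level $k-1$.

Let $t_i$ be the first time in the filling at which $\psi(L_i)>-0.01$. Until then, only faults can activate units of $L_i$, so $L_i\le0.02$ up to and including $t_i$. In particular, $t_9$ exists. At $t_i$, Eq. (7) gives

$$
L_{i-1}-(-1)^ia_{k-1}>1.71.
$$

Both $L_{i-1}$ and $-(-1)^ia_{k-1}$ are at most one, so both exceed $0.7$. Hence $t_1<\dots<t_9$ all exist, and $a_{k-1}$ is alternately above $0.7$ and below $-0.7$ at these times.

Between $t_1$ and $t_2$, the fraction $E_{k-1}$ rises from below $0.3$ to above $0.7$. This takes more than $0.2m_k$ activations, which cannot all be faults. Level $k-1$ is therefore empty at some intermediate time. The same argument for $F_{k-1}$ shows that it is full at some time between $t_2$ and $t_3$. Repeating on $[t_3,t_5]$, $[t_5,t_7]$, and $[t_7,t_9]$ gives the four fillings.

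Now let $f_k$ count the faults at level $k$ of the false counter in $[0,T]$. Let $r$ be its largest number of disjoint fillings at level zero. By induction over the levels, a filling at level $d$ implies

$$
4^d\le r+\sum_{k=1}^d4^k\frac{f_k+f_{k-1}}{0.01m_k}.
$$

Multiplying by $m_0^2$ gives

$$
m_d^2\le m_0^2\,r+300\sum_{k=0}^dm_kf_k. \tag{9}
$$

Since $m_d>N/200$, either $r\ge cN$ or $\sum_km_kf_k\ge cN^2$.

The $f_k$ are independent Poisson variables with means at most $22m_kTe^{-\epsilon m_k/100}$. Because $m_k\ge\sqrt N$,

$$
\mathbb E\exp\Big(\frac{\epsilon}{200}\sum_km_kf_k\Big)\le\exp\Big(\sum_k22m_kTe^{-\epsilon m_k/200}\Big)\le2.
$$

Markov's inequality bounds the probability of the second alternative by $e^{-cN^2}$. The same calculation bounds the faults in $Y$.

It remains to bound $r$. While $\hat I\ge-\frac12$ in the false counter, the ratio of the upward to the downward jump rate of $I$ is at most

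$$
\frac{(1+\theta)(1-2\theta)}{(1-\theta)(1+2\theta)}<1.
$$

The empty and full regions are $\Omega(N)$ jumps apart. By the gambler's-ruin estimate, an excursion from the empty region reaches the full region with probability at most $e^{-cN}$. The expected number of excursions is at most $NT$. Thus, from any state, a filling is completed within time $T$ with probability at most $e^{-c'N}$. The strong Markov property gives $\Pr(r\ge j)\le e^{-c'Nj}$, which completes the proof. $\square$

The true counter, in contrast, fills readily. Appendix A proves the following statement.

**Lemma 2.** *The timers can be chosen, with biases $O(\ln N)$, so that the following holds for some $T_d\le N^C$ and all large $N$. From any state, with probability at least $1/3$, the interval $[0,T_d]$ contains:*

1. *a time at which level $d$ of both counters is empty;*
2. *a later interval, free of faults, during which $L_9\ge0.99$ at level $d$ of the true counter and at least $99\%$ of the units of $Y$ are updated.*

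**Proof of Theorem 2.** Take $x=+1$; the other input is symmetric. Put $T=N^2T_d$. Except with probability $(2/3)^{N^2}+e^{-cN^2}$, the event of Lemma 2 occurs in one of the $N^2$ consecutive windows, and the conclusion of Lemma 1 holds.

Once level $d$ of the false counter is empty, $L_9^-$ stays below $0.4$ until time $T$. During the later interval of Lemma 2, Eq. (8) gives $\psi(Y)\ge0.09$, so $Y$ reaches $0.99$. Thereafter $\psi(Y)\ge0.08$ as long as $Y\ge0.98$. Only faults can then decrease $Y$, and there are fewer than $0.01m_d$ of them. Hence $Y(T)\ge0.98$.

For $t>T$, apply this argument to $[t-T,t]$. This proves Eq. (6). Letting $t\to\infty$ gives $K\ge cN^2$, and Theorem 1 gives the matching upper bound. $\square$

## IV. Size–Time Trade-off in Excitatory Hidden Layers

The network above has a monotone response but uses negative couplings. In this section, we determine the cost of removing them. For a different task, winner-take-all selection, trade-offs between inhibition and time were studied in Ref. [12].

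A model is *excitatory* if all $Q_{ji}\ge0$ and $P(+1|\boldsymbol h)$ is nondecreasing in every $h_j$. It has *response time at most $T$* if $\Pr(y=x)\ge2/3$ at every time $t\ge T$, for both inputs and every initial state. Let $K_{\rm exc}(N,T)$ be the supremum of the stationary HDC over such models obeying Eq. (1).

**Theorem 3.** *For all $N\ge1$ and $T\ge1$,*

$$
K_{\rm exc}(N,T)\le N\left[8u+12\ln(8N)+12\sqrt{w\ln T}\right]. \tag{10}
$$

*For all sufficiently large $N$ and $T$,*

$$
K_{\rm exc}(N,T)\ge cN\min\{\sqrt{\ln T},N\}. \tag{11}
$$

*In particular, $K_{\rm exc}=\Theta(N\min\{\sqrt{\ln T},N\})$ for large $N$, uniformly over $\ln T\ge\ln^2N$.*

**Proof.** Equation (11) is proved in Appendix B. The last statement follows from Eqs. (4), (10), and (11). To prove Eq. (10), we show that a fast response implies a short and relatively likely path to an error.

Put

$$
b=\max\{2\ln(8N),\sqrt{8w\ln T}\}.
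$$

For a set $A$ of units, let $\boldsymbol h^A$ equal $-1$ on $A$ and $+1$ elsewhere. Starting from $A=\varnothing$, repeatedly add a unit $j\notin A$ with $\phi_j(\boldsymbol h^A,-1)\le b$, until none remains. From now on, $A$ denotes the final set.

We first show that $\boldsymbol h^A$ often causes a refusal. Run the dynamics with $x=-1$ from the all-positive state. While at most $b/(4w)$ units outside $A$ are negative, every unit outside $A$ has field greater than $b/2$. An update can then make it negative only if its mark exceeds $1-e^{-b}$.

Let $n(t)$ count the units whose latest update in $(0,t]$ has such a mark, and set $n_*=\lfloor b/(4w)\rfloor+1$. These updates arrive at total rate $Ne^{-b}$. At any time, $\Pr(n(t)\ge n_*-1)\le(Ne^{-b})^{n_*-1}$. Since $Ne^{-b}\le e^{-b/2}/8$,

$$
\Pr\Big(\max_{t\le T}n(t)\ge n_*\Big)\le T(Ne^{-b})^{n_*}\le\tfrac18Te^{-b^2/(8w)}\le\tfrac18.
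$$

Also, $\Pr(n(T)>0)\le\frac18$. Outside these two events, every unit outside $A$ is positive at time $T$, so $\boldsymbol h(T)\ge\boldsymbol h^A$. The response-time condition and monotonicity give

$$
P(-1|\boldsymbol h^A)\ge\tfrac23-\tfrac14>\tfrac13. \tag{12}
$$

Now take $x=+1$ and any initial state. With probability $e^{-|A|}/|A|!$, the units of $A$ are each updated exactly once in $[0,1]$, in the order in which they were added. If the earlier ones have become negative, the next has field at most $b+2u$, because the couplings are nonnegative. It becomes negative with probability at least $\frac12e^{-2(b+2u)}$.

When all these updates succeed, $\boldsymbol h(1)\le\boldsymbol h^A$. Starting from stationarity and using Eq. (12), we find

$$
1-R\ge\tfrac13(2eN)^{-N}e^{-2N(b+2u)}.
$$

Reversing all signs gives the same bound on $1-S$. Therefore

$$
K\le2\ln3+2N\ln(2eN)+4Nb+8uN.
$$

Substituting $b\le2\ln(8N)+\sqrt{8w\ln T}$ proves Eq. (10). $\square$

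Thus an excitatory model with polynomial response time has $K=O(N\ln N)$. It needs time $e^{\Omega(N^2)}$ to reach the capacity that Theorem 2 provides in polynomial time.

## V. Square-Root Compression in Knowledge Distillation

We now determine how small a student can be if it must preserve both the reliability and the safety of its teacher.

**Corollary 1.** *Suppose a teacher has $|\operatorname{Logit}R|,|\operatorname{Logit}S|\le\Lambda$, where $\Lambda\ge1$. Some student obeying Eq. (1), with at most $C\sqrt\Lambda$ hidden units and a randomized response, has exactly the same $R$ and $S$. Any student obeying Eq. (1) with these values needs at least $c\sqrt{|K|}$ units, and at least $|K|/(4u)$ units if it is reciprocal.*

**Proof.** The lower bounds follow from Eq. (3) and Theorem 1.

For the construction, take the network of Theorem 2 with $\lfloor C\sqrt\Lambda\rfloor$ units. For large $C$, its stationary error probabilities $e_\pm$ are at most $1/[4(1+e^\Lambda)]$. When its majority vote is $\pm1$, let the student answer with probability $q_\pm$, where

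$$
q_+=R+\frac{e_+(R+S-1)}{1-e_+-e_-},\qquad q_-=1-S-\frac{e_-(R+S-1)}{1-e_+-e_-}.
$$

Both numbers lie in $[0,1]$, since $R$ and $S$ are at distance at least $1/(1+e^\Lambda)$ from the endpoints. Substitution gives $(1-e_+)q_++e_+q_-=R$ and $e_-q_++(1-e_-)q_-=1-S$. $\square$

By Eq. (5), a Boltzmann-machine teacher with $N$ hidden units and bounded output couplings has $\Lambda=O(N)$. If its HDC is of order $N$, a reciprocal student needs $\Omega(N)$ units, whereas the smallest nonreciprocal student has $\Theta(\sqrt N)$. The loss of HDC forced by a reduction in size therefore depends on whether the student obeys detailed balance.

## VI. Conclusion

For heat-bath hidden layers with bounded pairwise couplings, unrestricted biases, and an unrestricted response rule, we have shown that the largest HDC is $\Theta(N^2)$. The quadratic scaling suggested in Ref. [1] is thus optimal, but it can occur only out of equilibrium. With inhibition it is reached in polynomial time. For excitatory models, the optimal capacity is $\Theta(N\min\{\sqrt{\ln T},N\})$ when $\ln T\ge\ln^2N$.

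We have not optimized the constants, and the polynomial in Theorem 2 has very large degree. The optimal coefficient of $N^2$ and the excitatory trade-off for $\ln T\ll\ln^2N$ remain open. We also do not know whether teacher–student alignment can find networks of this kind.

## Appendix A: Filling of the True Counter

In this Appendix, we prove Lemma 2. Put $\delta=10^{-4}\theta$ and define $\tau$ by $e^{-\tau/2}=\delta/2$.

**Regular windows.** Give each unit an independent uniform mark at the start of a time window. Call the window *regular* if the following hold:

1. No fault occurs.
2. In every subinterval of length $\tau$, at least a fraction $1-\delta$ of every block is updated.
3. At all times, in each block $I$ or $Z_k$, the fraction of latest marks below $\frac12\pm\theta$ is within $0.05\theta$ of $\frac12\pm\theta$.

All blocks have at least $\sqrt N$ units. A window of polynomial length is therefore regular with probability $1-o(1)$. For the first condition, the expected number of faults tends to zero. For the second, use Hoeffding's inequality on a time grid of spacing $\tau/2$. For the third, use it initially and after each update, since the latest marks are independent and uniform given the update times.

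In a regular window, a gate whose control has been at least $0.01$ for the last $\tau$ time units has fraction at least $1-\delta$. If its control has been at most $-0.01$, it has fraction at most $\delta$. If $z_k$ has been constant for time $\tau$, then $|\hat Z_k-z_k|\le0.1$. The same holds for $\hat I$ and $z_0$ in the true counter.

**Choice of timers.** Take $p_0=\frac12$. A window of length $T_0$ is *good at level zero* if $z_0$ has a run of length $3\tau$ of each sign. Choose a constant $T_0\ge10\tau$ for which this has probability at least $\frac12$ from either initial state.

For $k\ge1$, take $p_k=1/T_{k-1}$. A *trial* consists of 13 consecutive windows of length $T_{k-1}$. It succeeds if:

- $z_k$ has a positive run of length $5\tau$ in window 1;
- $z_k=-1$ throughout windows 3–13;
- windows 4–12 are all good at level $k-1$.

Updates of $z_k$ to $+1$ arrive at rate $1/T_{k-1}$. The first condition therefore has probability at least $(1-e^{-1/2})e^{-5\tau}$. Given it, the second has probability at least $e^{-12}/2$. The third depends only on the lower timers and, by induction, has probability at least $2^{-9}$.

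Thus a trial succeeds from any state with probability at least a constant $q>0$, independent of $k$. Put $T_k=13\lceil1/q\rceil T_{k-1}$. A window of this length is good at level $k$ if one of its $\lceil1/q\rceil$ trials succeeds. This has probability at least $1-e^{-1}>\frac12$. Since $d=O(\ln N)$, we have $T_d\le N^C$, and the timer biases are $O(\ln N)$.

**Propagation through the levels.** Work inside a regular window. We claim that every good window at level $k$ contains, for each sign, an interval of length $\tau$ on which $\pm a_k\ge1-2\delta$ in the true counter.

At level zero, this holds during the last third of each run of $z_0$. For $k\ge1$, consider a successful trial.

From time $2\tau$ into the positive run, $D_k\ge1-\delta$, so $\psi(L_i)\le4.2-8(1-\delta)<-3$. From time $3\tau$, all latches at this level have fraction at most $\delta$, and the level is empty in both counters. Between times $4\tau$ and $5\tau$, we then have $a_k\le-1+2\delta$.

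Throughout windows 4–13, $D_k\le\delta$. A latch with $L_i\ge1-\delta$ has control at least $1.2-12\delta$, so it stays active. Suppose $L_{i-1}\ge1-\delta$ at the start of window $i+3$. By induction, that window contains an interval of length $\tau$ on which $\psi(L_i)\ge0.2-11\delta>0.01$. Hence $L_i$ reaches $1-\delta$ as well.

It follows that $L_9\ge1-\delta$ throughout window 13, and $a_k\ge1-2\delta$ after its first $\tau$ time units. This proves the claim.

A window of length $T_d$ is both regular and good at level $d$ with probability at least $\frac12-o(1)\ge\frac13$. The positive run and window 13 of its successful trial give the two assertions of Lemma 2. $\square$

## Appendix B: An Excitatory Hierarchy Attaining the Trade-off

In this Appendix, we prove Eq. (11). All biases vanish, so by symmetry we may take $x=+1$. Again put $\theta=\frac12\tanh u$.

For even $m$, write $\kappa=wm^2/8$. A layer with nonnegative couplings has *property $H(m)$* if it has an output block of size $n\in[m,m^3]$ whose mean spin $g(t)$ satisfies

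$$
\Pr(g(t)<\theta)\le e^{-3\kappa} \tag{B1}
$$

for every initial state and every $t\ge e^{2\kappa}$.

For a sufficiently large constant $m=m_*$, take $n_0=\lceil24\kappa/\theta^2\rceil$ uncoupled units with $U_j=u$. At the required times, each has mean at least $3\theta/2$. Hoeffding's inequality gives $H(m_*)$.

**Lemma 3.** *Put $\ell=\lceil13/\theta\rceil$. For all sufficiently large even $m$, adding $8\ell m$ units to a layer with property $H(m)$ yields a layer with property $H(2m)$.*

**Proof.** Add $8\ell$ blocks of size $m$, with all couplings inside each block equal to $w$. Each new unit also receives the field $(\kappa/m)g(t)$. This uses one-way couplings of size $\kappa/(mn)\le w$. The new units together form the new output.

The old layer evolves autonomously, and the new blocks are independent given its trajectory. Below, $o(\kappa)$ refers to $m\to\infty$, uniformly over the old layer and the initial state. Define

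$$
\rho=(2e)^{-m}e^{-4\kappa},\qquad T'=\lceil\kappa^2/\rho\rceil=e^{4\kappa+o(\kappa)}.
$$

*(1) Errors of the old layer.* Call a unit time interval *bad* if $g<\theta$ somewhere in it. Let $B$ count the bad intervals among the first $T'$.

After $g<\theta$ first occurs in such an interval, $g$ remains unchanged for at least an exponential time of rate $n$. The expected time spent below $\theta$ in the next unit of time is thus at least $1/(2n)$. Integrating Eq. (B1) shows that an interval starting after $e^{2\kappa}$ is bad with probability at most $4ne^{-3\kappa}$. Hence $\mathbb EB\le2e^{2\kappa}$ from every initial state.

Expanding $B^\ell$ over ordered intervals and applying the Markov property successively gives

$$
\mathbb EB^\ell\le\ell!\,(1+2e^{2\kappa})^\ell. \tag{B2}
$$

In steps (2) and (3), we condition on the old trajectory and consider one new block.

*(2) Loss of the initial state.* Consider a unit interval that is not bad. Suppose each unit is updated exactly once, and the successive marks are at most $\sigma(2w(2i-m+1))$, for $i=0,\dots,m-1$. The block then ends in the all-positive state, whatever its initial state. This event has probability at least

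$$
(2e)^{-m}\exp\Big[-2w\sum_{i<m/2}(m-1-2i)\Big]=\rho.
$$

Suppose $B\le T'/2$. Except with probability $e^{-\kappa^2/2}$, the block at time $T'$ therefore agrees with a copy started all-positive and driven by the same updates.

*(3) Escape from the positive state.* The total spin $M$ of that copy is a birth–death chain. Until it reaches zero, it agrees with the chain $\tilde M$ in which jumps below zero are suppressed. The latter is stochastically increasing in the path $g$.

For constant $g$, the stationary law $\nu_g$ of $\tilde M$ has weights

$$
\binom m{(m+M)/2}\exp\Big(\frac{wM^2}2+\frac{\kappa gM}m\Big).
$$

Comparison with the weight at $M=m$ gives

$$
\nu_g(M)\le2^m\exp\Big[-\kappa\Big(1-\frac Mm\Big)\Big(4+\frac{4M}m+g\Big)\Big].
$$

In particular,

$$
\nu_g(M\le2)\le e^{-(4+g)\kappa+o(\kappa)},\qquad\nu_{-1}(M\le3m/4)\le e^{-3\kappa/2+o(\kappa)}. \tag{B3}
$$

Because $\tilde M(0)=m$ and $g\ge-1$, the law of $\tilde M(t)$ always dominates $\nu_{-1}$.

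At constant $g=\theta$, the chain reaches $m$ from any state in unit time with probability at least $(2e)^{-m}$. Indeed, it suffices that each negative unit is updated once, to $+1$, and no other update occurs. Its distance from $\nu_\theta$ is thus at most $e^{-5\kappa}$ after time $L=\lceil5\kappa(2e)^m\rceil=e^{o(\kappa)}$.

If $g\ge\theta$ on $[\max\{0,t-L\},t]$, monotonicity now gives

$$
\Pr(\tilde M(t)\le2)\le\nu_\theta(M\le2)+e^{-5\kappa}.
$$

The remaining times in $[0,T']$ have total length at most $(L+1)B$, and for them we use $\nu_{-1}$. The probability of reaching zero by time $T'$ is at most $m\int_0^{T'}\Pr(\tilde M(t)=2)\,dt$.

Combining these estimates with Eq. (B3) and step (2), the conditional probability that the actual block has $M(T')\le3m/4$ is at most

$$
p=e^{o(\kappa)}\left(e^{-\theta\kappa}+Be^{-3\kappa}\right). \tag{B4}
$$

This bound also holds when $B>T'/2$, since then $Be^{-3\kappa}\ge1$.

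*(4) The new output.* If fewer than $\ell$ blocks have $M\le3m/4$, the new mean spin is at least $\frac78\cdot\frac34-\frac18>\theta$. By conditional independence and Eqs. (B2) and (B4), the failure probability is at most

$$
\binom{8\ell}\ell\mathbb Ep^\ell\le e^{-\theta\ell\kappa+o(\kappa)}\le e^{-12\kappa}.
$$

This holds from every initial state, and hence at all later times. Doubling $m$ multiplies $\kappa$ by four. Since $T'\le e^{8\kappa}$ and $2m\le8\ell m\le(2m)^3$, property $H(2m)$ follows. $\square$

Iterating Lemma 3 gives $H(m)$ with at most $n_0+8\ell m$ units, for every $m=2^im_*$. For sufficiently large $N$ and $T$, choose the largest such $m$ satisfying

$$
e^{wm^2/4}\le T,\qquad n_0+8\ell m\le N.
$$

Then $m=\Theta(\min\{\sqrt{\ln T},N\})$.

Take $G=\lfloor N/(n_0+8\ell m)\rfloor$ independent copies, and answer when the sum of their output spins is positive. This model is excitatory. The sum is positive whenever fewer than $\theta G/2$ copies have $g<\theta$. For $m_*$ large enough, the error probability at every time $t\ge T$ is therefore at most

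$$
2^Ge^{-3\kappa\theta G/2}\le e^{-\kappa\theta G}\le\tfrac13.
$$

The response time is at most $T$, and $\kappa G=\Omega(Nm)$. Letting $t\to\infty$ gives $K\ge cNm$, which is Eq. (11). $\square$
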